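# Shift-P: Downlink Sparsification Is Asymptotically Free in Non-smooth Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-smooth convex federated optimization in which uplink is free, but the server may change only $K$ of the $d$ coordinates of a worker's model per round. Let $\kappa=L_0R_0/\varepsilon$, where $L_0$ is the Lipschitz constant, $R_0$ bounds the initial distance to a minimizer, and $\varepsilon$ is the target accuracy. Sokolov and Richtárik (2024) bound the number of rounds of EF21-P and MARINA-P by $\mathcal O(\frac dK\kappa^2)$, so sparsification saves no communication in their analysis.

We show that the factor $d/K$ can be removed from the leading term without changing what the workers do. A randomized server strategy, Shift-P, needs $\mathcal O(\kappa^2+\frac dK\kappa^{3/2}\log^4\kappa)$ rounds in expectation. It broadcasts the same message to all workers, and its guarantee holds for every dimension and number of workers. We also prove a high-dimensional lower bound of $\Omega(\kappa^2+\frac dK\kappa^{2/3})$ rounds for all randomized strategies, including those with correlated, worker-specific messages. Hence the minimax number of rounds is $\Theta(\kappa^2)$, as without compression, whenever $d/K\le\sqrt\kappa/\log^4\kappa$.

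## 1 Introduction

A server and $n$ workers wish to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},$$

where worker $i$ can compute subgradients of a convex, possibly non-smooth loss $f_i$. The scarce resource is server-to-worker (downlink) communication.

**Sparse Downlink Messages.** In EF21-P (Gruntkowska et al., 2023) and MARINA-P (Gruntkowska et al., 2024), a worker stores a model, reports a subgradient there, and adds the server's compressed reply to the model. Sokolov and Richtárik (2024) analyze both methods for non-smooth losses. With $K$-sparse replies, their round bounds are $d/K$ times that of the subgradient method.

**Is the Slowdown Necessary?** They interpret this as a fundamental limitation of compressed non-smooth optimization. They also ask for bounds in which the downlink cost falls like $1/n$. The difficulty is that sparsification perturbs the query point, and at a kink a perturbation of size $s$ can change the loss by order $s$, rather than $s^2$. We show that a randomized server can avoid this loss.

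### 1.1 Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries. The closed unit ball is $\mathbb B$, and $\Pi$ is the projection onto it. Constants hidden in $\mathcal O$, $\Omega$ and $\Theta$ are absolute.

**Assumption 1.** Some minimizer $x^*$ of $f$ satisfies $\|x^0-x^*\|\le R_0$.

**Assumption 2.** Every $f_i:\mathbb R^d\to\mathbb R$ is convex.

**Assumption 3.** The average $f$ is $L_0$-Lipschitz.

An *$\varepsilon$-solution* is a random point $\hat x$ with $\mathbb E f(\hat x)-f(x^*)\le\varepsilon$. We set $\kappa:=L_0R_0/\varepsilon$. In algorithms and proofs we rescale so that $x^0=0$, $L_0=R_0=1$ and $\varepsilon=1/\kappa$.

**Definition 1 ($K$-sparse method).** Worker $i$ starts at $w_i^0=x^0$. In round $t$ it reports $f_i(w_i^t)$ and an arbitrary subgradient of $f_i$ at $w_i^t$. It then receives $\Delta_i^t$ with $\|\Delta_i^t\|_0\le K$ and sets $w_i^{t+1}=w_i^t+\Delta_i^t$. The server chooses its messages, stopping time and output as measurable functions of the reports received so far and its own randomness. The method is a *broadcast* method if $\Delta_1^t=\dots=\Delta_n^t$ in every round.

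A denser vector $\Delta$ can be delivered in at most $1+\|\Delta\|_0/K$ rounds by ignoring the intermediate reports. We always count these rounds. EF21-P with Top$K$ is a broadcast method. MARINA-P with Rand$K$ or Perm$K$ and synchronization probability $K/d$ also fits Definition 1, since splitting its dense messages at most doubles its expected number of rounds.

### 1.2 Related Work

**Compression for Non-smooth Losses.** Islamov et al. (2025) prove an $\Omega(\kappa^2/\alpha)$ lower bound for zero-respecting methods whose *uplink* passes through worst-case $\alpha$-contractive compressors. Yang et al. (2026) obtain the rate $\mathcal O((\alpha T)^{-1/2})$ after $T$ rounds with compression in both directions. For sparsifiers, $\alpha=K/d$, and the factor $d/K$ appears again. The lower bound does not apply here, because our uplink is free and the server designs its own messages.

**Local Training.** FedMLS (Palenzuela et al., 2025) uses $\mathcal O(1/\varepsilon)$ dense exchanges, a better dependence on $\varepsilon$ than ours. It falls outside Definition 1, since every worker runs its own optimizer and makes dense moves between messages. Shift-P needs only the average subgradient at a common point.

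**Smoothing and Parallel Lower Bounds.** Cutting-plane methods and randomized smoothing (Duchi et al., 2012) reduce the number of rounds at a price that depends on $d$. In high dimension, parallel queries do not improve on $\kappa^2$ rounds (Nemirovski, 1994; Balkanski and Singer, 2018; Bubeck et al., 2019). These lower bounds do not show that a sparse round is worth less than a dense one.

**Summary and Goal.** We know of no earlier $K$-sparse method that improves on $\frac dK\kappa^2$ rounds uniformly in the dimension. Our goal is to find out how much of this bound is necessary.

| Result | Messages | Expected rounds |
|---|---|---|
| EF21-P (Sokolov and Richtárik, 2024) | broadcast | $\mathcal O(\frac dK\kappa^2)$ |
| MARINA-P (same work, each $f_i$ $L_0$-Lipschitz) | individual | $\mathcal O(\frac dK\kappa^2)$ |
| **Shift-P (Theorem 1)** | broadcast | $\mathcal O(\kappa^2+\frac dK\kappa^{3/2}\log^4\kappa)$ |
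| **Lower bound (Theorem 2)** | either | $\Omega(\kappa^2+\frac dK\kappa^{2/3})$ |

## 2 Contributions

- **The optimal rate under sparsification.** For every fixed ratio $d/K$ and sufficiently high accuracy, Shift-P matches the round complexity of the uncompressed subgradient method up to an absolute constant. The accuracy threshold does not depend on $d$ or $n$.

- **A polynomial saving in communication.** The expected number of coordinates sent to each worker falls from $\mathcal O(d\kappa^2)$ to $\mathcal O(d\kappa^{3/2}\log^4\kappa)$.

- **A curvature bound that survives adaptivity.** For a fixed collection of random shifts of a Moreau envelope, the average sensitivity to isotropic noise is small at all points of the ball simultaneously (Lemma 3). This is the main new ingredient.

- **A limit on further improvement.** No choice of stepsizes or correlated sparsifiers can beat $\Omega(\kappa^2+\frac dK\kappa^{2/3})$ rounds, even with identical data.

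## 3 Shift-P

Let $\kappa\ge3$ and $\Lambda:=\log\kappa$, and set

$$N=\lceil\kappa\rceil,\qquad m=\lceil\sqrt\kappa\,\Lambda^3\rceil,\qquad M=\lceil\kappa/m\rceil,\qquad \sigma=\frac1\kappa,\qquad\lambda=\frac1{\kappa m}.\tag{1}$$

The method works with the Moreau envelope

$$h(y):=\min_w\Big\{f(w)+\frac1{2\lambda}\|w-y\|^2\Big\}.$$

Its sparsifier favors large coordinates, an idea also used by Wangni et al. (2018).

**Definition 2 (Sparsifier).** Let $\|v\|\le1$ and $\beta\in(0,1]$. For each coordinate $l$, let $r(l)$ be the least integer $r\ge0$ with $dv_l^2\le4^r$, and put $p_l=\min\{1,\beta4^{r(l)}\}$. Define $\mathcal Q_\beta(v)_l=v_lb_l/p_l$, where the $b_l\sim\mathrm{Bernoulli}(p_l)$ are independent.

Since $4^{r(l)}\le1+4dv_l^2$, we have

$$\mathbb E\,\mathcal Q_\beta(v)=v,\qquad \mathbb E\|\mathcal Q_\beta(v)\|_0\le5\beta d.\tag{2}$$

The following subroutine estimates $\nabla h(y)$ using progressively sparser messages.

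> **Algorithm 1: SparseGrad$(y)$**
>
> 1. Move all workers to $w^0=y$. Set $\bar g^0=0$.
> 2. For $t=0,\dots,M-1$, with $\beta_t=2/(t+2)$:
>    - The server averages the workers' subgradients at $w^t$ to obtain $g^t$.
>    - It broadcasts $\Delta^t=2\lambda\beta_t\,\mathcal Q_{\beta_t}\big((\bar g^t-g^t)/2\big)$, and the workers set $w^{t+1}=w^t+\Delta^t$.
>    - It sets $\bar g^{t+1}=(1-\beta_t)\bar g^t+\beta_tg^t$.
> 3. Return $\bar g^M$.

> **Algorithm 2: Shift-P (on the server)**
>
> 1. Draw $\xi_1,\dots,\xi_m$ independently and uniformly from $\sigma\mathbb B$, once for the whole run. Set $x^0=z=0$.
> 2. For epochs $k=1,\dots,N$, with $\theta_k=2/(k+3)$:
>    - Compute $\tilde g_j=\mathrm{SparseGrad}(x^{k-1}+\xi_j)$ for $j=1,\dots,m$, and let $\tilde g$ be their average.
>    - Repeat $m$ times:
>      - Set $y=(1-\theta_k)x^{k-1}+\theta_kz$.
>      - Draw $j$ uniformly from $\{1,\dots,m\}$ and compute $g=\mathrm{SparseGrad}(y+\xi_j)$.
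>      - Update $z\leftarrow\Pi\big(z-\frac{\lambda}{5\theta_k}(g-\tilde g_j+\tilde g)\big)$.
>      - Record $y^+=(1-\theta_k)x^{k-1}+\theta_kz$.
>    - Let $x^k$ be the average of the $m$ recorded points.
> 3. Output $x^N$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\kappa\ge3$. For all $n\ge1$ and $1\le K\le d$, Shift-P is a broadcast $K$-sparse method with the following guarantees.*

1. ***Accuracy.*** $\mathbb Ef(x^N)-f(x^*)\le C_0\varepsilon$ *for an absolute constant* $C_0\ge1$.
2. ***Rounds.*** *The expected number of rounds is* $\mathcal O(\kappa^2+\frac dK\kappa^{3/2}\log^4\kappa)$.
3. ***Communication.*** *The expected number of nonzero coordinates broadcast is* $\mathcal O(d\kappa^{3/2}\log^4\kappa)$.

*Running it with $\varepsilon/C_0$ in place of $\varepsilon$ gives an $\varepsilon$-solution within the same bounds.*

The proof is in Appendix B. Its starting point is that sparsification errors in Algorithm 1 only make the center $y$ drift as a martingale. Their cost is therefore governed by the trace of the Hessian of $h$ near $y$.

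Random shifts make this trace small, but the way they are used matters. A single shift does not help, because the optimizer can undo it and return to a kink. A fresh shift at every call introduces gradient variance, for which the standard analysis requires $\kappa^2$ calls. With $m$ fixed shifts, no point of $\mathbb B$ can place many of the shifted copies at sharp kinks simultaneously. The objective is then a smooth finite sum, so variance reduction applies.

The other components are known. Approximating a Moreau envelope by inner subgradient steps follows Thekumparampil et al. (2020) and the sliding idea of Lan (2016). Without sparsification, Algorithm 1 is the conditional gradient method on the dual problem (Bach, 2015). The outer loop is accelerated variance reduction in the style of Allen-Zhu (2017) and Zhou et al. (2018).

**Corollary 1.** *If $d/K\le\sqrt\kappa/\log^4\kappa$, Shift-P finds an $\varepsilon$-solution in $\mathcal O(\kappa^2)$ expected rounds.*

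This is immediate from Theorem 1. Sokolov and Richtárik use $K=d/n$ in their experiments. For that choice and $n\le\sqrt\kappa/\log^4\kappa$, the downlink cost per worker is $\mathcal O(d\kappa^2/n)$. This gives the scaling they ask about in that range, and it needs neither similar data nor worker-specific messages.

Theorem 1 also has a meaning for $n=1$. A Lipschitz convex function can be minimized with $\mathcal O(\kappa^2)$ subgradient queries such that consecutive queries differ, on average, in an $\mathcal O(\kappa^{-1/2}\log^4\kappa)$ fraction of their coordinates.

## 4 Lower Bound

We next show that Corollary 1 is optimal and that some restriction on $d/K$ is necessary.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge1$, $\kappa\ge C$, $d\ge C\kappa^8\log(2nd)$ and $1\le K\le d$. Suppose a randomized $K$-sparse method returns an $\varepsilon$-solution whenever Assumptions 1–3 hold and $f_1=\dots=f_n$. Then on some such instance its expected number of rounds is at least*

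$$c\Big(\kappa^2+\frac dK\,\kappa^{2/3}\Big).$$

The proof is in Appendix C. The first term is the known parallel lower bound, which our construction also yields. For the second, we combine Nemirovski's chain with a penalty that hides each link until a constant fraction of some worker's coordinates has changed. The penalty adapts the wall idea of Bubeck et al. (2019), and the exponent $2/3$ is familiar from ball-oracle complexity (Carmon et al., 2020).

The theorem also covers the criterion $\frac1n\sum_if_i(\bar w_i)-f(x^*)$ used for MARINA-P. With identical data, convexity makes this at least the error of the average of the $\bar w_i$.

Combining the two theorems gives the following.

**Corollary 2.** *In the setting of Theorem 2, let $T^*$ be the minimax expected number of rounds, for either broadcast or individual messages. Then $T^*=\Theta(\kappa^2)$ if $d/K\le\sqrt\kappa/\log^4\kappa$. Conversely, $T^*=\mathcal O(\kappa^2)$ requires $d/K=\mathcal O(\kappa^{4/3})$.*

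## 5 Conclusion and Future Directions

The factor $d/K$ in the guarantees for EF21-P and MARINA-P is not forced by non-smoothness or by their communication protocol. It can be moved into a lower-order term, and that term cannot be eliminated.

We have not determined the exponent of $\kappa$ in that term. Our results place it between $2/3$ and $3/2$, and it may depend on $n$ when messages are individual. Shift-P also needs $L_0$, $R_0$ and $\varepsilon$ in advance, and its constants are large. We make no claim about its practical performance. A version with adaptive stepsizes remains open.

# APPENDIX

## A Basic Facts and Inequalities

**Moreau envelope.** The function $h$ is convex and $1$-Lipschitz, its gradient is $1/\lambda$-Lipschitz, and $f-\lambda/2\le h\le f$. If $\ell\le f$ is affine with slope $g$, then taking envelopes of both sides gives

$$\ell-\tfrac\lambda2\|g\|^2\le h.\tag{3}$$

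**Affine minorants.** Suppose $\nabla\varphi$ is $1/\lambda$-Lipschitz and $\ell\le\varphi$ is affine with slope $g$. One gradient step on the nonnegative function $\varphi-\ell$ shows that

$$\tfrac\lambda2\|\nabla\varphi(x)-g\|^2\le\varphi(x)-\ell(x)\qquad\text{for all }x.\tag{4}$$

We call $g$ a *$\delta$-subgradient* of $\varphi$ at $y$ if $\varphi(y)-\delta+\langle g,\cdot-y\rangle\le\varphi$. In that case, (4) gives $\|g-\nabla\varphi(y)\|^2\le2\delta/\lambda$.

**Projection.** If $\eta>0$, $z^+=\Pi(z-\eta v)$ and $u\in\mathbb B$, then

$$2\eta\langle v,z^+-u\rangle\le\|z-u\|^2-\|z^+-u\|^2-\|z^+-z\|^2.\tag{5}$$

**Convex order.** Write $X\preceq Y$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for all convex Lipschitz $\varphi$. We use five standard rules.

- **(C1)** $X\preceq X+Y$ if $Y$ is centered and independent of $X$.
- **(C2)** $aX\preceq X$ if $X$ is symmetric and $|a|\le1$.
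- **(C3)** If $X$ and $Y$ each have independent coordinates and $X_l\preceq Y_l$ for all $l$, then $X\preceq Y$. To see this, replace one coordinate at a time.
- **(C4)** Let $Y_t$ be independent vectors with fixed laws. If $X_t\preceq Y_t$ conditionally on the past for every $t$, then $\sum_tX_t\preceq\sum_tY_t$. To see this, replace the summands from last to first.
- **(C5)** If a scalar $X$ is centered and $|X|\le B$, then $X\preceq B\operatorname{sign}(\gamma)\preceq B\sqrt{\pi/2}\,\gamma$, where $\gamma\sim\mathcal N(0,1)$. The first step is the chord inequality. The second is Jensen's inequality conditional on the sign.

**Concentration on the sphere.** If $v$ is uniform on the unit sphere of $\mathbb R^{d'}$ and $\varphi$ is $1$-Lipschitz, then for an absolute constant $c_1>0$,

$$\mathbb P\big(|\varphi(v)-\mathbb E\varphi(v)|>t\big)\le2e^{-c_1d't^2}.\tag{6}$$

## B Missing Proofs for Shift-P

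We first compare the sparsification noise with a Gaussian (Lemma 1). We then prove two key bounds, one on the error of SparseGrad (Lemma 2) and one on its average over the shifts (Lemma 3). A descent lemma (Lemma 4) combines them.

Let $G\sim\mathcal N(0,I/d)$, and define

$$s:=250\lambda\Lambda^2,\qquad\psi(y):=\mathbb E\,h(y+sG)-h(y).$$

The function $\psi$ is nonnegative and $2$-Lipschitz. From (1), we have $M\le\kappa$ and

$$\sum_{t<M}\beta_t\le2\log(M+1)\le4\Lambda.\tag{7}$$

Fix a call SparseGrad$(y)$ and condition on everything before it. Each $g^t$ is a subgradient of $f$, so $g^t$, $\bar g^t$ and $v^t:=(\bar g^t-g^t)/2$ all lie in $\mathbb B$. Put $y^t:=w^t+\lambda\bar g^t$. Then $y^0=y$ and

$$y^{t+1}-y^t=2\lambda\beta_t\big(\mathcal Q_{\beta_t}(v^t)-v^t\big).\tag{8}$$

Thus $(y^t)$ is a martingale. Let $\nu:=y^M-y$.

**Lemma 1 (Noise comparison).** $\mathbb E\,h(y+2\nu)-h(y)\le\psi(y)+\lambda/\kappa$.

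*Proof.* For $\beta\in(0,1]$, define

$$Y_\beta:=\sum_{r\ge0:\ \beta4^r<1}2^{-r}(B_r-B_r'),$$

where all $B_r,B_r'\sim\mathrm{Bernoulli}(\beta4^r)$ are independent.

Fix $v\in\mathbb B$ and a coordinate $l$. If $p_l=1$, the sparsifier makes no error there. Otherwise $|v_l|/p_l\le2^{-r(l)}/(\beta\sqrt d)$. With $b_l'$ an independent copy of $b_l$, rules (C1), (C2) and (C1) give, in turn,

$$\frac{v_l}{p_l}(b_l-p_l)\preceq\frac{v_l}{p_l}(b_l-b_l')\preceq\frac{2^{-r(l)}}{\beta\sqrt d}(b_l-b_l')\preceq\frac{Y_\beta}{\beta\sqrt d}.$$

The last law also dominates zero, and it does not depend on $v$. By (8), (C3) and (C4),

$$2\nu\preceq\frac{4\lambda}{\sqrt d}Z,$$

where the coordinates of $Z$ are independent copies of a sum $\sum_{t<M}Y_{\beta_t}$ of independent terms.

Since $\cosh a-1\le a^2$ for $|a|\le1$,

$$\mathbb E\exp\big(2^{-r}(B_r-B_r')\big)\le1+2\beta4^r4^{-r}\le e^{2\beta}.$$

Each $Y_{\beta_t}$ has at most $1+\log_4\kappa\le2\Lambda$ summands. Hence (7) gives $\mathbb Ee^{Z_l}\le e^{16\Lambda^2}$.

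Let $B=48\Lambda^2$ and $Z_l'=Z_l\mathbf 1\{|Z_l|\le B\}$. By symmetry and the inequality $a^2\le8e^{|a|/2}$,

$$\mathbb E(Z_l-Z_l')^2\le8e^{-B/2}\,\mathbb Ee^{|Z_l|}\le16e^{-8\Lambda^2}\le\frac1{16\kappa^2}.$$

Therefore $\frac{4\lambda}{\sqrt d}\mathbb E\|Z-Z'\|\le\lambda/\kappa$. Each $Z_l'$ is centered and bounded by $B$, and $4\lambda B\sqrt{\pi/2}\le s$. Rules (C5), (C2) and (C3) then give $\frac{4\lambda}{\sqrt d}Z'\preceq sG$. The claim follows because $h$ is convex and $1$-Lipschitz. ∎

**Lemma 2 (Key bound for one call).** *SparseGrad$(y)$ returns a $\delta$-subgradient of $h$ at $y$, for a random $\delta\ge0$ with*

$$\mathbb E\delta\le\frac{17\lambda}M+\psi(y).$$

*Proof.* Define affine functions by $\ell_0=0$ and

$$\ell_{t+1}=(1-\beta_t)\ell_t+\beta_t\big(f(w^t)+\langle g^t,\cdot-w^t\rangle\big),\qquad\phi_t=\ell_t-\tfrac\lambda2\|\bar g^t\|^2.$$

Both $\ell_t$ and $\phi_t$ have slope $\bar g^t$. Since $\beta_0=1$, we have $\ell_t\le f$ for $t\ge1$, and so $\phi_t\le h$ by (3). Thus $\bar g^M$ is a $\delta$-subgradient with $\delta:=h(y)-\phi_M(y)$.

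We have $y^t-w^t=\lambda\bar g^t$ and

$$\|\bar g^{t+1}\|^2=(1-\beta_t)\|\bar g^t\|^2+\beta_t\|g^t\|^2-\beta_t(1-\beta_t)\|g^t-\bar g^t\|^2.$$

Substituting these into the definition of $\phi_{t+1}$ gives

$$\begin{aligned}\phi_{t+1}(y^t)&=(1-\beta_t)\phi_t(y^t)+\beta_t\Big(f(w^t)+\frac{\|w^t-y^t\|^2}{2\lambda}\Big)-\frac{\lambda\beta_t^2}2\|g^t-\bar g^t\|^2\\&\ge(1-\beta_t)\phi_t(y^t)+\beta_th(y^t)-2\lambda\beta_t^2.\end{aligned}$$

The affine function $\phi_{t+1}$ is determined before the sparsifier is drawn at step $t$. Hence $\mathbb E\phi_{t+1}(y^{t+1})=\mathbb E\phi_{t+1}(y^t)$. Also, $\mathbb Eh(y^t)\ge h(y)$ by Jensen's inequality. So $e_t:=h(y)-\mathbb E\phi_t(y^t)$ satisfies

$$e_{t+1}\le(1-\beta_t)e_t+2\lambda\beta_t^2.$$

Starting from $e_1\le2\lambda$, induction gives $e_t\le8\lambda/(t+2)$ for $t\ge1$.

It remains to pass from $y^M$ back to $y$. Since $\phi_M$ is affine and lies below $h$,

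$$\phi_M(y)=2\phi_M(y+\nu)-\phi_M(y+2\nu)\ge2\phi_M(y^M)-h(y+2\nu).$$

Therefore $\mathbb E\delta\le2e_M+\mathbb Eh(y+2\nu)-h(y)$. Lemma 1 and $M\le\kappa$ finish the proof. ∎

A Lipschitz convex function has a small Laplacian on average, a fact used by Lee et al. (2018). Our query points depend on the shifts, so we need an exponential moment. We obtain it from a change of variables of the kind used in the Alexandrov–Bakelman–Pucci estimate.

**Lemma 3 (Key bound for all points).** *Define*

$$\bar\delta:=\frac{17\lambda}M+\sup_{x\in\mathbb B}\frac1m\sum_{j=1}^m\psi(x+\xi_j).$$

*Then $\mathbb E\bar\delta=\mathcal O(\kappa^{-2})$.*

*Proof.* Let $\xi$ be uniform on $\sigma\mathbb B$. We first show that, for every $x\in\mathbb R^d$,

$$\mathbb E\exp\Big(\frac{\lambda d}{s^2}\psi(x+\xi)\Big)\le e^{d\lambda/\sigma}.\tag{9}$$

We may assume that $h$ is $C^\infty$. Indeed, mollification preserves convexity and the Lipschitz constants of $h$ and $\nabla h$, and it converges uniformly.

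The map $u\mapsto u+\lambda\nabla h(x+u)$ is strongly monotone, hence injective. It sends $\sigma\mathbb B$ into $(\sigma+\lambda)\mathbb B$. Comparing volumes gives

$$\mathbb E\det\big(I+\lambda\nabla^2h(x+\xi)\big)\le(1+\lambda/\sigma)^d.$$

The eigenvalues of $\lambda\nabla^2h$ lie in $[0,1]$, and $1+a\ge e^{a/2}$ on that interval. Thus, for every $x$,

$$\mathbb E\exp\Big(\frac\lambda2\operatorname{tr}\nabla^2h(x+\xi)\Big)\le e^{d\lambda/\sigma}.\tag{10}$$

Gaussian integration by parts gives

$$\frac{\lambda d}{s^2}\psi(y)=\int_0^1\mathbb E_G\Big[\frac\lambda2\operatorname{tr}\nabla^2h(y+s\sqrt t\,G)\Big]\,dt.$$

Apply Jensen's inequality in $(t,G)$, and then apply (10) at the point $x+s\sqrt t\,G$. This proves (9).

The shifts are independent and $m\lambda/\sigma=1$. So $X_x:=\frac{\lambda d}{s^2}\sum_j\psi(x+\xi_j)$ satisfies $\mathbb Ee^{X_x}\le e^d$. Take a $\kappa^{-2}$-net $\mathcal N$ of $\mathbb B$ with at most $(3\kappa^2)^d$ points. Then

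$$\mathbb E\max_{x\in\mathcal N}X_x\le\log\sum_{x\in\mathcal N}\mathbb Ee^{X_x}\le d\big(1+\log(3\kappa^2)\big).$$

Since $\psi$ is $2$-Lipschitz,

$$\mathbb E\bar\delta\le\frac{17\lambda}M+\frac{s^2}{\lambda m}\big(1+\log(3\kappa^2)\big)+\frac2{\kappa^2}.$$

By (1), $\lambda/M\le\kappa^{-2}$. The middle term is $\mathcal O(\Lambda^5/(\kappa m^2))=\mathcal O(\kappa^{-2})$. ∎

Now condition on the shifts, so that $\bar\delta$ is fixed. Let $h_j=h(\cdot+\xi_j)$ and $F=\frac1m\sum_jh_j$, and let $u$ minimize $F$ over $\mathbb B$. Put $D_k=\mathbb EF(x^k)-F(u)\ge0$. Let $\rho_k=\mathbb E\|z-u\|^2$ at the end of epoch $k$, with $\rho_0=\|u\|^2$.

**Lemma 4 (Descent lemma).** *For $k\ge1$,*

$$D_k\le(1-\theta_k)D_{k-1}+\frac{5\theta_k^2}{2\lambda m}(\rho_{k-1}-\rho_k)+2\bar\delta.$$

*Proof.* Write $\theta=\theta_k\le1/2$ and $\tilde x=x^{k-1}$. Consider one inner step from $z$ to $z^+$, with direction $v=g-\tilde g_j+\tilde g$. Since $y^+-y=\theta(z^+-z)$, smoothness and Young's inequality give

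$$F(y^+)\le F(y)+\theta\langle v,z^+-z\rangle+\frac{5\theta^2}{2\lambda}\|z^+-z\|^2+\frac\lambda8\|v-\nabla F(y)\|^2.$$

By (5) with $\eta=\lambda/(5\theta)$,

$$F(y^+)\le F(y)+\theta\langle v,u-z\rangle+\frac{5\theta^2}{2\lambda}\big(\|z-u\|^2-\|z^+-u\|^2\big)+\frac\lambda8\|v-\nabla F(y)\|^2.\tag{11}$$

Let $\delta$ and $\tilde\delta_j$ be the errors from Lemma 2 for the calls that produced $g$ and $\tilde g_j$. Let $\mathbb E'$ denote expectation over $j$ and the current call, given the past. Then $\mathbb E'v=\mathbb E'g$.

The affine function $\ell=h_j(y)-\delta+\langle g,\cdot-y\rangle$ lies below $h_j$. Moreover, $y+\theta(u-z)=(1-\theta)\tilde x+\theta u$. Applying (4) at $\tilde x$ and using $1-\theta\ge1/2$, we obtain

$$\begin{aligned}F(y)+\theta\,\mathbb E'\langle v,u-z\rangle&=\mathbb E'\big[(1-\theta)\ell(\tilde x)+\theta\ell(u)+\delta\big]\\&\le(1-\theta)F(\tilde x)+\theta F(u)+\mathbb E'\delta-\frac\lambda4\mathbb E'\|g-\nabla h_j(\tilde x)\|^2.\end{aligned}\tag{12}$$

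The bias–variance decomposition and (4) give

$$\begin{aligned}\mathbb E'\|v-\nabla F(y)\|^2&\le\mathbb E'\|g-\tilde g_j\|^2+\mathbb E'\|g-\nabla h_j(y)\|^2\\&\le2\,\mathbb E'\|g-\nabla h_j(\tilde x)\|^2+\frac4\lambda\mathbb E'\tilde\delta_j+\frac2\lambda\mathbb E'\delta.\end{aligned}\tag{13}$$

Insert (12) and (13) into (11). The terms containing $\|g-\nabla h_j(\tilde x)\|^2$ cancel, leaving the error $\frac54\mathbb E'\delta+\frac12\mathbb E'\tilde\delta_j$.

Both $y$ and $\tilde x$ lie in $\mathbb B$, and $j$ is uniform and independent of the past. Lemma 2 therefore gives $\mathbb E\delta\le\bar\delta$ and $\mathbb E\tilde\delta_j\le\bar\delta$. Hence

$$\mathbb EF(y^+)-F(u)\le(1-\theta)D_{k-1}+\frac{5\theta^2}{2\lambda}\mathbb E\big[\|z-u\|^2-\|z^+-u\|^2\big]+2\bar\delta.$$

Average over the $m$ steps of the epoch and use the convexity of $F$. ∎

### B.1 Proof of Theorem 1

**1. Accuracy.** We have $(1-\theta_1)/\theta_1^2=2$, and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$ for $k\ge2$. Also $D_0,\rho_0\le1$. Divide the inequality of Lemma 4 by $\theta_k^2$ and sum over $k$ to get

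$$D_N\le\theta_N^2\Big(2+\frac5{2\lambda m}\Big)+2N\bar\delta\le\frac{8+10\kappa}{N^2}+2N\bar\delta.$$

By Lemma 3, the expectation of this bound over the shifts is $\mathcal O(1/\kappa)$. Finally, $|F-f|\le\sigma+\lambda/2$ and $F(u)\le F(x^*)$, so

$$\mathbb Ef(x^N)-f(x^*)\le\mathbb ED_N+2\sigma+\lambda=\mathcal O(1/\kappa).$$

**2. Rounds.** Shift-P makes $2Nm$ calls to SparseGrad, and each call sends $M+1$ vectors. By (2) and (7), these contain at most $d+20d\Lambda\le21d\Lambda$ nonzero entries in expectation. The expected number of rounds is thus at most

$$2Nm\Big(M+1+\frac{21d\Lambda}K\Big).$$

Since $mM\le\kappa+m$ and $m=\mathcal O(\kappa)$, this is $\mathcal O(\kappa^2+\frac dK\kappa^{3/2}\Lambda^4)$.

**3. Communication.** The same count gives at most $42Nmd\Lambda=\mathcal O(d\kappa^{3/2}\Lambda^4)$ nonzero entries in expectation. ∎

## C Missing Proofs for the Lower Bound

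We prove both terms together. A parameter $a\in\{0,1\}$ selects the term: $a=0$ gives $\kappa^2$, and $a=1$ gives $\frac dK\kappa^{2/3}$. Set

$$J=\big\lfloor(\kappa/9)^{2/(2a+1)}\big\rfloor,\qquad\tau=\frac1{6J^2},\qquad H=1+a\lfloor c_0d/K\rfloor,$$

where $c_0\in(0,1/64]$ is an absolute constant chosen below. For large $C$, we have $4\le J\le\kappa^2\le d/2$, $H\le d$ and $c_0d\ge1$.

**The instance.** Let $v_1,\dots,v_J$ be a uniformly random orthonormal family. Let $P_k$ be the projection onto the orthogonal complement of $v_1,\dots,v_k$. For $1\le k\le J$, define

$$W_k(x)=\max\big\{\langle g,x\rangle:\ \|g\|\le1,\ |\langle g,v_j\rangle|\le\tau\text{ for all }j\le k\big\},$$

and let $g_k(x)$ be the maximizer of least norm. The function $W_k$ is convex and $1$-Lipschitz, has subgradient $g_k(x)$, and satisfies $W_k(x)\ge\|P_kx\|$. Put

$$\Phi_k(x)=\max_{j\le k}\Big\{\langle v_j,x\rangle+(J-j)\big(aW_k(x)+2\tau\|x\|\big)\Big\},\qquad f^{(k)}=\frac1{2J^a}\max\Big\{\Phi_k,-\frac1{2\sqrt J}\Big\}.$$

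The oracle for $f^{(k)}$ returns the zero subgradient when $\Phi_k(x)<-1/(2\sqrt J)$. Otherwise it takes the least maximizing index $j$ and returns

$$\frac1{2J^a}\Big(v_j+(J-j)\Big(ag_k(x)+2\tau\frac x{\|x\|}\Big)\Big),$$

where $x/\|x\|$ is read as $0$ at the origin. This oracle depends only on $v_1,\dots,v_k$.

Every worker holds $f=f^{(J)}$, which is convex and $1$-Lipschitz. At the unit vector $x^*=-J^{-1/2}\sum_jv_j$, we have $W_J(x^*)\le\tau\sqrt J$. Therefore

$$\Phi_J(x^*)\le-J^{-1/2}+3\tau J^{3/2}=-\frac1{2\sqrt J}.$$

So $x^*$ minimizes $f$, and $f(x^*)=-1/(4J^{a+1/2})$.

**An idealized run.** Fix the server's randomness. Divide the first $(J-2)H$ rounds into $J-2$ stages of $H$ rounds each. In the *idealized run*, queries in stage $k$ are answered by the oracle for $f^{(k)}$.

**Lemma 5 (Key bounds).** *With probability at least $3/4$, the idealized run has all of the following properties.*

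1. *Every query $x$ in any stage $k$ satisfies $|\langle v_j,x\rangle|\le\tau\|x\|$ and $|\langle v_j,g_k(x)\rangle|\le\tau$ for all $j>k$.*
2. *Every query $x$ in any stage $k$ satisfies $|\langle v_k,x\rangle|\le aW_k(x)+\tau\|x\|$.*
3. *If the run stops within these stages, its output satisfies $|\langle v_{J-1},\hat x\rangle|\le\tau\|\hat x\|$.*

*Proof.* A query $x$ in stage $k$ and the vector $g_k(x)$ depend only on $v_1,\dots,v_k$. Given these vectors, each later $v_j$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. By (6), each inequality in part 1 fails with probability at most $2e^{-c_1d\tau^2/2}$.

The same bound applies to part 3, since $\hat x$ depends only on $v_1,\dots,v_{J-2}$. It also applies to part 2 when $a=0$, because a stage is then a single round whose queries depend only on $v_1,\dots,v_{k-1}$.

Now let $a=1$. Worker $i$ begins stage $k$ at a point $w_i$ that depends only on $v_1,\dots,v_{k-1}$. Its queries during the stage differ from $w_i$ in at most $(H-1)K\le c_0d$ coordinates. For each such query $x$, the vector $P_{k-1}x$ therefore lies in one of the subspaces

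$$E_{i,S}=P_{k-1}\big(\operatorname{span}(w_i)+\mathbb R^S\big),\qquad|S|=\lfloor c_0d\rfloor,$$

where $\mathbb R^S$ denotes the vectors supported on $S$.

Given $v_1,\dots,v_{k-1}$, each $E_{i,S}$ is fixed and has dimension at most $2c_0d$. The expected norm of the projection of $v_k$ onto it is at most $2\sqrt{c_0}\le1/4$. By (6), this norm exceeds $1/2$ with probability at most $2e^{-c_1d/32}$. There are at most $(e/c_0)^{c_0d}$ sets $S$, and we choose $c_0$ so that this number is at most $e^{c_1d/64}$.

Thus, except with probability $2nJe^{-c_1d/64}$, all queries in all stages satisfy $|\langle v_k,x\rangle|\le\frac12\|P_{k-1}x\|$. Since $\|P_{k-1}x\|^2=\|P_kx\|^2+\langle v_k,x\rangle^2$, this implies

$$|\langle v_k,x\rangle|\le\|P_kx\|\le W_k(x).$$

The total failure probability is at most

$$\mathcal O(ndJ^2)\,e^{-c_1d/(72J^4)}+2nJe^{-c_1d/64}.$$

This is below $1/4$ when $d\ge C\kappa^8\log(2nd)$ and $C$ is large. ∎

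### C.1 Proof of Theorem 2

Suppose the event of Lemma 5 holds, and let $x$ be a query in stage $k$. By part 1, $g_k(x)$ is feasible in the definition of $W_J(x)$. Hence $W_J(x)=W_k(x)$ and $g_J(x)=g_k(x)$.

For $j>k$, the $k$-th term of $\Phi_J(x)$ minus the $j$-th term equals

$$\langle v_k-v_j,x\rangle+(j-k)\big(aW_k(x)+2\tau\|x\|\big),$$

which is nonnegative by parts 1 and 2. So the least maximizing index is at most $k$, and the oracles for $f$ and $f^{(k)}$ give the same answer at $x$. By induction, the real and idealized runs agree for the first $(J-2)H$ rounds.

If the method stops by then, part 3 gives

$$\Phi_J(\hat x)\ge\langle v_{J-1},\hat x\rangle+2\tau\|\hat x\|\ge0.$$

Its error is then at least $1/(4J^{a+1/2})$.

Assume the expected number of rounds is at most $(J-2)H/4$ on every instance. By Markov's inequality, the method stops within $(J-2)H$ rounds with probability at least $3/4$. This event and that of Lemma 5 hold together with probability at least $1/2$ over the instance and the server's randomness. Some instance therefore has expected error at least

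$$\frac1{8J^{a+1/2}}\ge\frac9{8\kappa}>\varepsilon,$$

a contradiction.

The worst-case expected number of rounds thus exceeds $(J-2)H/4$. This is $\Omega(\kappa^2)$ for $a=0$. For $a=1$ we have $H\ge c_0d/K$, so it is $\Omega(\frac dK\kappa^{2/3})$. The larger of the two bounds is at least half their sum, which proves the theorem. ∎
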